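# A Short Proof of Irreducibility for Probabilistic Tabu Search on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Probabilistic Tabu Search algorithm of Kochetov and Goncharov on the n-dimensional Boolean cube is considered. Its moves change one or two coordinates, each neighbor is examined independently with probability 0 < p < 1, and the last l moves are tabu. A short proof is given of their theorem that, for every l ≥ 0, the pairs (point, tabu list) form an irreducible Markov chain. The proof rests on one observation: repeating the latest l+1 moves periodically returns the chain to where it was. The same observation applies to the variant that does not record idle steps. For n ≥ 2 and l ≤ n(n+1)/2, this variant is irreducible on the outcomes with a full list exactly when l ≤ n(n+1)/2 − 2. The sufficient condition in the original paper was l < n(n−1)/4.

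## 1. Introduction

Tabu Search, due to Glover [6], steers a local search by forbidding its recent moves. This memory complicates the analysis of randomized versions, because the current point alone no longer determines the transition probabilities. Convergence results for such versions can be found in [3, 4]. Kochetov and Goncharov [9] included the tabu list in the state and proved that their Probabilistic Tabu Search (PTS) algorithm gives an irreducible Markov chain for every length of the list. Their proof, the only one known to us, joins two arbitrary states by a route with four stages. For a modified algorithm with a restricted list length they construct a second, more intricate route.

Our aim is to obtain both theorems without routing the chain to a prescribed state. We check that every single transition lies on a closed walk. After that the direction of the transitions is irrelevant, and the main theorem follows at once. For the modified algorithm the same closed walk gives the exact range of list lengths, about twice the range in [9].

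Two ideas are borrowed. Clearing the list by idle steps comes from [9]. Rotating a word cyclically, and reducing directed to undirected connectivity, are standard devices in the theory of de Bruijn sequences and universal cycles [1, 2, 7, 8]. What we add is the remark that two full rotations respect the tabu rule and restore the current point together with the list.

## 2. Probabilistic Tabu Search

Let F be an arbitrary real function to be minimized on Bⁿ = {0,1}ⁿ, and let F_opt be its minimum. Vectors are added modulo 2, and e₁, …, eₙ are the unit vectors. Put

M = {eᵢ | 1 ≤ i ≤ n} ∪ {eᵢ + eⱼ | 1 ≤ i < j ≤ n},  m = |M| = n(n+1)/2.

A *move* is an element of M or the null move 0. In [9] the moves eᵢ, eᵢ + eⱼ and 0 are written as the pairs (i,i), (i,j) and (0,0).

A *tabu list* is a word φ of l moves in which no nonzero move occurs twice. We write the oldest move on the left. The empty list is represented by the word 0ˡ of l null moves. For a fixed threshold 0 < p < 1, the algorithm of [9] is the following.

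**PTS algorithm**

1. Choose x ∈ Bⁿ and put φ := 0ˡ.
2. Repeat until stopped, keeping the best point visited:
   - 2.1. Sample each move of M independently with probability p, and discard the moves that occur in φ.
   - 2.2. If no move is left, put a := 0. Otherwise let a be a remaining move that minimizes F(x+a).
   - 2.3. Put x := x+a, and replace φ by the last l letters of the word φa.

Ties in step 2.2 are broken by any fixed rule, deterministic or random, that uses only x, φ and the current sample.

## 3. Markov Chains

Let Ω be the set of all *outcomes* (x, φ), where x ∈ Bⁿ and φ is a tabu list. The successive outcomes (xₜ, φₜ) of the algorithm form a finite homogeneous Markov chain on Ω.

Call a move a *allowed* at (x, φ) if a = 0 or a does not occur in φ. These are exactly the moves made with positive probability, since the sample in step 2.1 may be empty or may consist of any single element of M. A *transition* is a step of positive probability.

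Two outcomes belong to the same *class* if each can be reached from the other by a sequence of transitions. This is an equivalence relation, and the chain is *irreducible* if there is only one class.

**Theorem 1** [9]. *For every l ≥ 0 and 0 < p < 1, the Markov chain of the PTS algorithm is irreducible on Ω.*

**Proof.** Let a be allowed at (x, φ). Starting there, make the moves of the word

a φ a φ  (1)

from left to right. All of them are allowed, because equal nonzero letters of φaφaφ stand at least l+1 places apart. The walk ends at (x, φ), because its last l moves spell φ and its two halves cancel modulo 2. So every transition lies on a closed walk, and hence *no transition changes the class*.

Now l null moves lead from (x, φ) to (x, 0ˡ), so the class of (x, φ) depends only on x. The move eᵢ is allowed at (x, 0ˡ), so this class stays the same when any coordinate of x is changed. Hence there is only one class. ∎

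For comparison, the proof in [9] fixes a target (y, ψ) and runs ψ backwards to find an auxiliary point z. It then clears the list, follows a shortest path to z, clears the list again, and plays ψ. To pass the tabu rule it also uses the fact that a shortest path repeats no move. The proof above needs no target, auxiliary point or shortest path, and its only nontrivial check of the tabu rule concerns the periodic word (1). The route of [9] does yield a by-product that we do not derive, the bound ⌈n/2⌉ + 3l on its length. This bound is not part of the theorem, and the consequences drawn in [9] do not need it.

**Corollary 2** [9]. *Let l ≥ 0 and 0 < p < 1. For every initial point:*

1. *Pr{F(xₛ) = F_opt for some s ≤ t} tends to 1 as t → ∞;*
2. *Pr{F(xₛ) > F_opt for all s ≤ t} ≤ bcᵗ for some constants b > 0 and 0 < c < 1;*
3. *the chain is aperiodic and has a unique stationary distribution, which is positive on Ω.*

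**Proof.** The chain is finite and irreducible. So there are an integer T ≥ 1 and a number 0 < ε < 1 such that, from any outcome, an optimal point is visited within T steps with probability at least ε. By the Markov property, the probability in statement 2 is at most (1−ε)^⌊t/T⌋. This proves statement 2 with b = 1/(1−ε) and c = (1−ε)^(1/T), and statement 1 follows.

The null move is a loop at (x, 0ˡ), so the irreducible chain is aperiodic. Finally, every finite irreducible chain has exactly one stationary distribution, and all its entries are positive [5, Ch. XV]. ∎

## 4. Variants of the Algorithm

The *modified* PTS algorithm of [9] skips step 2.3 when a = 0, so idle steps are not recorded. Let 0 ≤ l ≤ m. After its first l nonzero moves the algorithm has a *full* list, that is, a word of l distinct elements of M. From then on it stays in the set Ω′ of outcomes with a full list, which is the state space of the modified chain. Apart from loops, its transitions are given by the allowed nonzero moves.

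Theorem 3 of [9] states that this chain is irreducible for l < n(n−1)/4. The closed walk (1) gives the exact condition, which includes that range.

**Theorem 3.** *Let n ≥ 2, 0 < p < 1 and 0 ≤ l ≤ m = n(n+1)/2. The Markov chain of the modified PTS algorithm is irreducible on Ω′ if and only if l ≤ m − 2.*

**Proof.** If φ is full and a ≠ 0, the walk (1) contains no null move. It is therefore available to the modified algorithm, and again no transition changes the class.

Suppose l ≤ m − 2. Consider two full lists uav and ubv that differ in one position, where u and v are possibly empty words. Together they contain l+1 moves, so some c ∈ M occurs in neither. The moves of the word cu can be made from both (x, uav) and (x, ubv), since in each case they begin the closed walk (1) with first move c. Both walks end at the same point with the same list vcu. Hence replacing one letter of the list by an unused element of M does not change the class.

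Such replacements turn any full list into any other. Indeed, correct the positions from left to right. If the letter required at the current position stands further to the right, first replace it there by an unused letter, which exists because l < m. Thus the class of (x, φ) depends only on x.

For each i some full list avoids eᵢ, and with this list the move eᵢ is allowed. So the class stays the same when any coordinate of x is changed, and there is only one class.

It remains to treat the two largest lengths. If l = m − 1, exactly one nonzero move is allowed at each outcome. The chain then never leaves the closed walk (1), which contains at most 2m of the 2ⁿ·m! > 2m outcomes. If l = m, no nonzero move is allowed and every outcome is absorbing. In both cases the chain is reducible. ∎

If the point x and the loops are ignored, the transitions above form the overlap digraph of l-permutations of an m-element set. Its connectivity for l ≤ m − 2 is known from work on universal cycles of partial permutations [8]; see also [7]. Theorem 3 shows that the point and the list can be controlled together in the same range.

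## 5. Further Research Directions

The arguments above use only which transitions are possible, so they do not give a useful rate of convergence. For particular problems, such as the facility location problem studied in [9], it would be valuable to know how the time to reach an optimum depends on p and l.

The walk (1) also relies on the same set of moves being available at every point, as it is in Theorems 1 and 3. One may ask for an equally simple closed walk when the set of moves depends on the point, as for the swap neighborhood used in the experiments of [9].
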